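# Estimation of translation, rotation and scaling between noisy images in the presence of clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the registration of $J$ translated, rotated and scaled copies of an unknown template, observed in Gaussian white noise of level $\epsilon$. Each image may be altered arbitrarily, by at most $M$ grey levels, on at most $m$ unknown regions of total area at most $\eta$ and total perimeter at most $P$. Suppose that the template is Lipschitz, supported inside the frame and without rotational symmetry, and fix $P>0$ and $\eta>0$, with $\eta$ below an explicit threshold depending on the template. We prove that the optimal rate for the largest registration error is
$$\min\Big\{1,\ \epsilon\sqrt{\log J+\log\log\big(16+\min(m,M/\epsilon)\big)}\Big\}.$$
For fixed $J$, bounded clutter with an unrestricted number of regions thus costs exactly a factor $\sqrt{\log\log(1/\epsilon)}$. The upper bound extends to templates of bounded variation under the same area condition. For every compactly supported square integrable template without rotational symmetry, the rate $\epsilon\sqrt{\log J}$ is attained when $m$ is fixed and $P$ is small enough. In both cases, when $J$ and the underlying images are fixed, a second step gives asymptotically normal estimators of all the parameters.

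*Key words and phrases:* Image registration, Clutter, White noise model, M-estimation, Minimax rate.

*AMS subject classifications:* Primary 62F35; secondary 62F12, 62C20.

## 1 Introduction

Pictures of the same object seldom differ by a change of pose and Gaussian noise alone. Part of the object may be hidden, and foreign objects may enter the frame. Such perturbations, called clutter, do not vanish with the noise level.

Bigot, Gamboa and Vimond [5] analysed the estimation of translation, rotation and scaling for a fixed number $J$ of images without clutter. Their Theorems 4.1 and 4.2 show that Fourier–Mellin estimators of the scales and of the angles (modulo $\pi$) are consistent and asymptotically normal at rate $\epsilon$. They assume Sobolev regularity of the template, together with asymmetry, summability and non-degeneracy conditions on its Fourier modulus. For translations they prove consistency and announce the rate. They also report that one small disc added to the images defeats the method (Section 5.3), and they leave the case of growing $J$ open (Section 5.4).

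Related theory for shifted curves is due to Gamboa *et al.* [8] and Vimond [17], and Bigot, Loubes and Vimond [6] treat compact Lie groups. Bigot and Charlier [4] let $J$ grow and bound an average error. Aguerrebere *et al.* [1] compute Cramér–Rao bounds, and Arias-Castro and Zheng [3] study M-estimators for a known template. These works do not allow arbitrary clutter. Algorithms that tolerate occlusions include those of Peng *et al.* [13] and Korman *et al.* [11], but we know of no earlier minimax rate for this problem.

Our contribution has two parts. First, using different estimators, we extend the conclusions of [5] to every square integrable template without rotational symmetry, to all the parameters, and to images carrying a fixed number of small spots of arbitrary intensity (Theorems 4.1 and 4.4). Second, for Lipschitz templates we find the optimal rate under clutter of fixed area and perimeter, jointly in the noise level, the number of images, and the number and intensity of the spots (Theorems 4.2 and 4.3). Our condition on the area cannot be improved in general (Proposition 2.1).

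The iterated logarithm has the following origin. In a Gaussian sample of size $n$, shifting $\sqrt n$ of the means leaves the parametric rate for location unchanged, while shifting many more does not (Kotekal and Gao [12]). If an image is cut into $n$ squares, $\sqrt n$ of them have a total perimeter of order one. Every resolution is therefore critical, and clutter spread over many resolutions does more harm than clutter at any one of them.

Several ideas are borrowed. Clipping goes back to Huber [9], recursive robust aggregation appears in the remedian [14], and counting regions of agreement is the consensus principle used in [11]. The lower bound uses the second moment method [10]. Mixing over resolutions also produces an iterated logarithm in adaptive testing (Spokoiny [15]). The second step is a one-step estimator [16].

Section 2 presents the model and its identifiability. Section 3 introduces a multiscale transform that is stable under clutter. Section 4 contains the estimators and the main results, and Section 5 lists open questions. Proofs are given in the appendix.

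## 2 A model for extended Euclidean registration with clutter

### 2.1 Model assumptions

We identify $\mathbb R^2$ with $\mathbb C$. Let $V$ be the four-dimensional real space of maps $x\mapsto wx+b$, with norm $(|w|^2+|b|^2)^{1/2}$. Let $G\subset V$ be the group of maps with $w=ae^{i\theta}\ne0$. Thus $a$, $\theta$ and $b$ are the scaling, rotation and translation parameters. Given $0<a_{\min}\le1\le a_{\max}$ and $b_{\max}>0$, put
$$\mathcal C=\{g\in G:\ a_{\min}\le a\le a_{\max},\ b\in[-b_{\max},b_{\max}]^2\},\qquad \nu^2=1+a_{\min}^{-2}.$$
On a square $\mathcal D$ of side $d$ centred at the origin, we observe
$$dY_j=\big(f\circ (g_j^*)^{-1}+c_j\big)\,dx+\epsilon\,dW_j,\qquad j=1,\dots,J,\quad J\ge2,\tag{2.1}$$
where the $W_j$ are independent Brownian sheets. With $c_j=0$ this is the model of [5]. We treat $\epsilon$ as known, since it is determined by the quadratic variation of $Y_1$.

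A *piece* is a closed Jordan domain with rectifiable boundary. We make three assumptions.

**A1** The template $f\in L^2(\mathbb R^2)$ has compact support $\Omega$. Moreover $g_1^*=\mathrm{id}$, and $g_j^*\in\mathcal C$ and $g_j^*(\Omega)\subset\mathcal D$ for all $j$.

**A2** $f\circ\gamma\ne f$ for all $\gamma\in G\setminus\{\mathrm{id}\}$.

**A3** Each $c_j\in L^2(\mathcal D)$ satisfies $|c_j|\le M$ and vanishes outside a finite union of at most $m$ pieces. The areas of these pieces add up to at most $\eta$, and their perimeters to at most $P$.

Given A1, assumption A2 says that $f$ has no rotational symmetry. The clutter is deterministic but may depend on $f$, the $g_j^*$ and $\epsilon$, so occlusions are included. We allow $m=\infty$ and $M=\infty$, and set
$$N=\min(m,M/\epsilon),\qquad \Lambda=\log\log(N+16).$$

### 2.2 Identifiability of the model

Let $Df$ be the distributional gradient of $f$. If $f$ has bounded variation ($f\in BV$), write $Df=\nabla f\,dx+D^sf$, with $D^sf$ singular [2]. Regarding $\xi\in V$ as a vector field, and writing $|E|$ for the area of $E$, define
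$$\Delta(f)=\min\Big\{\inf_{\gamma\in G\setminus\{\mathrm{id}\}}|\{f\circ\gamma\ne f\}|,\ \inf_{\xi\in V\setminus\{0\}}|\{\xi\cdot\nabla f\ne0\}|\Big\}.$$

**Proposition 2.1** *Assume A1–A3.*

(i) *If $f\in W^{1,1}(\mathbb R^2)$, then $\Delta(f)>0$.*

(ii) *If $f\in BV$ and $2\nu^2\eta<\Delta(f)$, any parameters satisfying A1 and A3 that give the same law to the data have the same transformations $g_j^*$.*

(iii) *Let $J=2$, $m\ge1$, $M>0$ and $P\ge4d$. Suppose that $f$ is Lipschitz, that $\Omega$ is convex and interior to $\mathcal D$, and that $2\nu^2\eta>|\Omega|$. Then there are two sets of parameters satisfying A1–A3, with Lipschitz templates one of which is $f$, that have different $g_2^*$ and give the same law to the data.*

The two thresholds can coincide. Let $\Omega$ be a non-equilateral triangle, and let $f=p\mathbf 1_\Omega$, where $p$ is the product of the affine forms defining its sides. A similarity preserving $p$ permutes the vertices, so it is the identity. Since a nonzero polynomial is nonzero almost everywhere, $\Delta(f)=|\Omega|$. When $a_{\min}=1$, the clutter of each image may then cover any fraction of the object below one quarter.

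## 3 A multiscale transform that is stable under clutter

### 3.1 The residual between two images

For $g\in G$ with linear coefficient $w$, define
$$X_j^g(h)=|w|^{-2}\int_{\mathcal D}h\circ g^{-1}\,dY_j-\int_{\mathcal D}h\,dY_1 .$$
Identifying functions with the linear forms they define, we have
$$X_j^g=(f\circ\gamma-f)+(c_j\circ g-c_1)+\epsilon Z_j^g,\qquad \gamma=(g_j^*)^{-1}\circ g.\tag{3.1}$$
Here $Z_j^g(h)$ is centred Gaussian with variance at most $(1+|w|^{-2})\|h\|_2^2$, and test functions with disjoint supports give independent variables. Also $|\gamma-\mathrm{id}|=|g-g_j^*|/a_j^*$. For $g\in\mathcal C$, the function $c_j\circ g-c_1$ is bounded by $2M$. It is carried by at most $2m$ pieces, of total area at most $\nu^2\eta$ and total perimeter at most $2P/a_{\min}$.

Fix a compact neighbourhood $\Gamma\subset G$ of $\{g'^{-1}\circ g:\ g,g'\in\mathcal C\}$, and a half-open square $Q_0$ containing $\gamma^{-1}(\mathcal D)$ for all $\gamma\in\Gamma$. The *squares of level $k$* are the $4^k$ dyadic subsquares of $Q_0$. Their side is denoted by $\ell_k$.

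### 3.2 The clipped transform and its properties

Let $\sigma=\nu\epsilon$, and fix an integer $L\ge0$ and a number $\lambda\geq1$. The *nodes* of a dyadic square $Q$ are its dyadic subsquares $R$ of side $\ell(R)\ge2^{-L}\ell(Q)$. The smallest ones are its *leaves*. With $[x]_s=\max(-s,\min(x,s))$, define recursively
$$v_R=\begin{cases}X(\mathbf 1_R)&\text{if $R$ is a leaf,}\\ \sum_{R'\text{ child of }R}t_{R'}&\text{otherwise,}\end{cases}\qquad t_R=[v_R]_{16\lambda\sigma\ell(R)},\qquad T_Q(X)=\frac{t_Q}{\lambda\sigma\ell(Q)}.$$

The first property says that an arbitrary change on a square costs only its side length.

**Lemma 3.1** *For all nodes $R_1,\dots,R_n$ of $Q$, all $X$ and all $u\in L^1$,*
$$\ell(Q)\,|T_Q(X+u)-T_Q(X)|\le32\sum_i\ell(R_i)+\frac1{\lambda\sigma}\int_{Q\setminus\bigcup R_i}|u|.$$

The second says that a constant signal survives the $L+1$ clippings once $\lambda$ is of order $\sqrt{\log L}$.

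**Lemma 3.2** *Let $\lambda^2\ge\log(L+2)$, $g\in\mathcal C$, $s\in\mathbb R$ and $T(s)=T_Q(s+\epsilon Z_j^g)$. Then*
$$\mathbb P\big(|T(s)-\mathbb ET(s)|\ge1\big)\le2e^{-\lambda^2/2}.$$
*Moreover $\mathbb ET(0)=0$, and $|\mathbb ET(s)|\ge6$ whenever $|s|\ell(Q)\ge8\lambda\sigma$.*

## 4 A two-step procedure for the registration of a set of images

The first step minimizes a criterion over a maximal $\epsilon$-separated subset $\mathcal C_\epsilon$ of $\mathcal C$, with ties broken by a fixed order. We set $\hat g_1=\mathrm{id}$. We give two criteria, for two kinds of assumptions.

### 4.1 A criterion for arbitrary templates and small spots

Let $\mathcal F(n,r)$ be the family of unions of at most $n$ closed discs of radius $r$. For a closed set $F$, put
$$\|u\|_F=\sup\{|u(h)|:\ h\in C_c^\infty(\mathbb R^2\setminus F),\ \|h\|_{H^2}\le1\}.$$
Let $\hat g_j$ minimize
$$\Phi_j(g)=\inf\big\{\|X_j^g\|_F:\ F\in\mathcal F(2m,P/a_{\min})\big\}.\tag{4.1}$$

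**Theorem 4.1** *Assume A1–A3 with $m<\infty$. There are $P_0>0$ and $C$, depending only on $f,m,\mathcal C,\mathcal D$, such that if $P\le P_0$, then for all $\epsilon,J,\eta,M$ and all $t\ge1$,*
$$\mathbb P\Big(\max_j|\hat g_j-g_j^*|>C\epsilon\sqrt{\log J+t}\Big)\le e^{-t}.$$

The case $m=0$ is the model of [5]. No smoothness is required, and all the images are registered consistently as soon as $\log J=o(\epsilon^{-2})$.

### 4.2 A criterion for extensive clutter

Suppose that $N<\infty$. Choose a margin $0<\kappa\le|Q_0|$, and take
$$L=\lceil\log_2(N+1)\rceil,\qquad\lambda^2=\log(L+2)+4\log(2e|Q_0|/\kappa).$$
Let $B_{j,k}(g)$ be the total area of the squares $Q$ of level $k$ with $|T_Q(X_j^g)|>3$. Let $\hat g_j$ minimize
$$\Psi_j(g)=\sup\{k\ge0:\ B_{j,k}(g)>\nu^2\eta+2\kappa\},\qquad\sup\emptyset=-1.\tag{4.2}$$
This is the finest level at which the two images disagree on a larger area than clutter can explain. The criterion uses neither $f$ nor $P$.

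**Theorem 4.2** *Assume A1–A3, $N<\infty$, $f\in BV$ and $\Delta(f)>2\nu^2\eta+5\kappa$. There is $C$, depending only on $f,\kappa,\mathcal C,\mathcal D$, such that for all $t\ge1$,*
$$\mathbb P\Big(\max_j|\hat g_j-g_j^*|>C\epsilon\big((1+P)\sqrt\Lambda+\sqrt{\log J+t}\big)\Big)\le e^{-t}.$$

Since $\kappa$ may be arbitrarily small, this covers the whole range of Proposition 2.1(ii).

### 4.3 The optimal rate

**Theorem 4.3** *Let $f\ne0$ be Lipschitz with support interior to $\mathcal D$, and let $\eta>0$. There is $C$, depending only on $f,\eta,\mathcal C,\mathcal D$, such that for all $\epsilon,J,P,m,M$ and every estimator, even one that uses $f$,*
$$\sup\ \mathbb P\Big(\max_j|\hat g_j-g_j^*|\ge C^{-1}\min\big\{1,\ \epsilon\big(\sqrt{\log J}+P_*\sqrt\Lambda\big)\big\}\Big)\ge\frac14.$$
*Here $P_*=\min\{P,\log^{1/4}(N+16)\}$, and the supremum is over the $g_j^*$ and $c_j$ satisfying A1 and A3.*

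Call *optimal rate* the order of the smallest bound on $\max_j|\hat g_j-g_j^*|$ that an estimator can guarantee with probability $4/5$, uniformly over transformations and clutter. Theorems 4.2 and 4.3, with Proposition 2.1(i) and the compactness of $\mathcal C$, give the following.

**Corollary 4.1** *Let $f$ be as in Theorem 4.3 and satisfy A2. Then $\Delta(f)>0$. For fixed $0<\eta<\Delta(f)/(2\nu^2)$ and fixed $P>0$, the optimal rate is*
$$\min\big\{1,\ \epsilon\sqrt{\log J+\Lambda}\big\},$$
*and it is attained without knowing $f$, given a valid margin $\kappa$. For $1\le P\le\log^{1/4}(N+16)$, the optimal rate is $\min\{1,\epsilon(\sqrt{\log J}+P\sqrt\Lambda)\}$, with constants independent of $P$.*

For fixed $J$ and $P$ there are three regimes as $\epsilon\to0$.

| Clutter | Optimal rate |
|---|---|
| $m$ fixed, any $M$ | $\epsilon$ |
| $m=\infty$, $0<M<\infty$ fixed | $\epsilon\sqrt{\log\log(1/\epsilon)}$ |
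| $m=M=\infty$ | no uniformly consistent estimator |

### 4.4 Asymptotic normality

Fix $h\in C_c^\infty$ with integral one. Let $(h_i)$ enumerate the functions $h((\cdot-q)/r)$ with $q\in\mathbb Q^2$ and $r>0$ rational. Fix also an integer $n_0$.

For $n\ge n_0$, let $\Pi_{j,n}$ be the $L^2$ projection onto the span of those $h_i$, $i\le n$, for which $|X_j^{\hat g_j}(h_i)|\le\sqrt\epsilon$. Put $\Theta(g)=\Pi_{j,n}X_j^g$, and let $A$ be the derivative of $\Theta$ at $\hat g_j$. For the first $n\ge n_0$ such that $\min_{|\xi|=1}\|A\xi\|_2\ge\sqrt\epsilon$, set
$$\tilde g_j=\hat g_j-(A^TA)^{-1}A^T\Theta(\hat g_j).$$
If there is no such $n$, set $\tilde g_j=\hat g_j$.

Let $U_j$ be the open set obtained by removing from the plane the pieces of $c_1$ and of $c_j\circ g_j^*$. For $f\in H^1$, let $I_j$ be the matrix of the quadratic form $\xi\mapsto\int_{U_j}(\xi\cdot\nabla f)^2$.

**Theorem 4.4** *Assume the hypotheses of Theorem 4.1 or of Theorem 4.2, and use the corresponding $\hat g_j$. Let $\epsilon\to0$ with all other parameters fixed, including the $c_j$. Then $\epsilon^{-1}(\tilde g_j-g_j^*)_{2\le j\le J}$ converges in distribution to a centred Gaussian vector.*

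*If moreover $f\in H^1$, the limiting covariance $\Sigma_j$ of $(\tilde g_j-g_j^*)/(\epsilon w_j^*)$ satisfies*
$$\Sigma_j\preceq\big(1+(a_j^*)^{-2}\big)I_j^{-1}+o(1)\qquad\text{as }n_0\to\infty.$$

By the delta method, the estimators of $(a_j^*,\theta_j^*,b_j^*)$ are also jointly asymptotically normal. The covariance bound loses only the information carried by the cluttered regions, although these regions are unknown. The convergence is for fixed clutter. By Theorem 4.3 it cannot in general be uniform when $m=\infty$.

## 5 Perspectives

The results are statistical, and we claim no fast algorithm. The first step searches a grid, and (4.2) inspects all levels. The uniform bounds concern the first step and the limit law concerns the second.

We have not determined the optimal dependence on $P$ outside the range of Corollary 4.1. Piecewise constant templates have $\Delta(f)=0$, so they are covered by Theorem 4.1 but not by Theorem 4.2. Their optimal rate under clutter is left open.

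## Appendix

The constant $C$ may change from line to line. We use Gaussian concentration [7, Theorem 5.6]: if $F$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|F-\mathbb EF|\ge x)\le2e^{-x^2/(2K^2)}$.

### Two lemmas on the template

For $\gamma\ne\mathrm{id}$, put $u_\gamma=(f\circ\gamma-f)/|\gamma-\mathrm{id}|$. For $\gamma$ near the identity, the chain rule and mollification give, in the sense of distributions,
$$u_\gamma=\int_0^1\xi\cdot\big((Df)\circ\gamma^t\big)\,dt,\qquad\xi=\frac{\gamma-\mathrm{id}}{|\gamma-\mathrm{id}|},\quad\gamma^t=\mathrm{id}+t(\gamma-\mathrm{id}).\tag{A.1}$$
If $\xi\cdot Df=0$ with $\xi\ne0$, then $f$ is invariant under the flow of $\xi$, which is a nontrivial subgroup of $G$. Under A2, therefore, neither $u_\gamma$ nor $\xi\cdot Df$ vanishes.

**Lemma A.1** *Assume A1 and A2. The set $\mathcal U=\{u_\gamma:\gamma\in\Gamma\setminus\{\mathrm{id}\}\}\cup\{\xi\cdot Df:|\xi|=1\}$ is compact in $H^{-1}$. For each finite $m$, there is $r_0>0$ such that $\inf\{\|u\|_F:\ u\in\mathcal U,\ F\in\mathcal F(4m,r_0)\}>0$.*

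*Proof.* The group $G$ acts strongly continuously on $H^{-1}$, and $Df\in H^{-1}$ has compact support. Compactness follows from (A.1) by extracting limits of $\gamma$ and $\xi$.

If the second claim fails, there are $u_n\in\mathcal U$ and $F_n\in\mathcal F(4m,1/n)$ with $\|u_n\|_{F_n}\to0$. Along a subsequence, $u_n\to u\in\mathcal U$ and each centre converges or escapes to infinity. Then $u$ has finite support, so it is a combination of derivatives of Dirac masses. No such nonzero combination lies in $H^{-1}(\mathbb R^2)$. Hence $u=0$, contradicting A2. $\square$

**Lemma A.2** *Assume A1 and $f\in BV$. Then $\sup_{\gamma\in\Gamma\setminus\{\mathrm{id}\}}\|u_\gamma\|_1<\infty$. For each $\kappa>0$ there are $\beta>0$ and $k_1$ with the following property. For all $k\ge k_1$ and $\gamma\in\Gamma\setminus\{\mathrm{id}\}$, the squares $Q$ of level $k$ for which some real $s$ satisfies*
$$|s|\ge\beta,\qquad\int_Q|u_\gamma-s|\le\beta|Q|/16\tag{A.2}$$
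*have total area at least $\Delta(f)-\kappa$.*

*Proof.* The first claim follows from (A.1) near the identity and is immediate elsewhere. Let $\mathcal V$ consist of the $u_\gamma$, $\gamma\in\Gamma\setminus\{\mathrm{id}\}$, and the $\xi\cdot\nabla f$, $|\xi|=1$. Let $E_k$ denote averaging over the squares of level $k$. We first show:

$(*)$ Every sequence in $\mathcal V$ has a subsequence $u_n$ converging in measure to some $u\in\mathcal V$, and such that $E_{k_n}|u_n-u|\to0$ in measure whenever $k_n\to\infty$.

We can extract a subsequence converging in $L^1$, except possibly when $u_n=u_{\gamma_n}$ with $\gamma_n\to\mathrm{id}$. In that case, assume that the directions converge to $\xi$, and put $u=\xi\cdot\nabla f$. The contribution of $\nabla f$ to (A.1) tends to $u$ in $L^1$. The contribution of $D^sf$ has total variation at most $C\sup_t|D^sf|(\gamma_n^tE)$ on any Borel set $E\subset Q_0$.

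Given $\zeta>0$, choose a compact set $K$ of zero area with $|D^sf|(K^c)\le\zeta$. For every $r>0$,
$$\limsup_n\int_{\operatorname{dist}(x,K)\ge r}|u_n-u|\le C\zeta .$$
The same bound holds for $E_{k_n}|u_n-u|$ outside the $2r$-neighbourhood of $K$. The area of this neighbourhood tends to zero with $r$, so Markov's inequality proves $(*)$.

Next, there is $\beta>0$ such that $|\{|u|>2\beta\}|>\Delta(f)-\kappa/2$ for all $u\in\mathcal V$. Otherwise $(*)$ would give $u\in\mathcal V$ with $|\{u\ne0\}|\le\Delta(f)-\kappa/2$, contrary to the definition of $\Delta(f)$.

Finally, suppose that the conclusion fails along $\gamma_n$ and $k_n\to\infty$, and let $u$ be given by $(*)$. Both $E_{k_n}u-u$ and $E_{k_n}|u-E_{k_n}u|$ tend to zero in $L^1$. Take for $s$ the average of $u$ on $Q$. The squares satisfying (A.2) then cover $\{|u|>2\beta\}$ up to an area $o(1)$, a contradiction. $\square$

### Proof of Proposition 2.1

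(i) If $|\{f\circ\gamma_n\ne f\}|\to0$, then $|\gamma_n^{-1}E\,\triangle\,E|\to0$ for $E=\{f\ne0\}$. So the $\gamma_n$ stay in a compact subset of $G$. Property $(*)$ holds for any such subset. Hence $\Delta(f)=0$ would force some $u_\gamma$ or some $\xi\cdot\nabla f=\xi\cdot Df$, $|\xi|=1$, to vanish, contradicting A2.

(ii) Suppose that $(f',g_j',c_j')$ gives the same means. With $\gamma=(g_j^*)^{-1}\circ g_j'$, we get
$$f\circ\gamma-f=c_1-c_1'+(c_j'-c_j)\circ g_j'.$$
The right side vanishes outside a set of area at most $2\nu^2\eta$. So $\gamma=\mathrm{id}$.

(iii) Take a convex compact neighbourhood $\Omega'$ of $\Omega$, interior to $\mathcal D$, with $|\Omega'|<2\nu^2\eta$. Choose $s_1<s_2$ such that $\Omega_1=\Omega'\cap\{x_1\le s_2\}$ and $\Omega_2=\Omega'\cap\{x_1\ge s_1\}$ have positive areas, less than $2\eta$ and $2\eta a_{\min}^{-2}$ respectively. Let $\chi$ be a smooth function of $x_1$, equal to $1$ for $x_1\le s_1$ and to $0$ for $x_1\ge s_2$. For small $\delta>0$, put
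$$f'=f+\chi\,(f(\cdot+i\delta)-f),\qquad g_2(x)=a_{\min}x,\qquad g_2'(x)=a_{\min}(x+i\delta).$$
Then $f'-f$ is carried by $\Omega_1$, and $f'(\cdot-i\delta)-f=(1-\chi)(f(\cdot-i\delta)-f)$ is carried by $\Omega_2$.

For each image, the difference between the two clutter-free means is thus $O(\delta)$ and carried by a convex subset of $\mathcal D$ of area less than $2\eta$. Cutting this set into two convex halves of equal area writes the difference as $c_j-c_j'$, with both terms satisfying A3.

Finally, $f'$ satisfies A2 for small $\delta$. Otherwise, after taking powers of a symmetry, it would be invariant under a rotation centred in $\mathcal D$ with angle in $[\pi/2,3\pi/2]$. Letting $\delta\to0$ would give a symmetry of $f$. $\square$

### Proof of Lemmas 3.1 and 3.2

Clipping is $1$-Lipschitz, and $t_{R_i}$ can change by at most $32\lambda\sigma\ell(R_i)$. Induction from the leaves to the root gives Lemma 3.1.

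Each $v_R$ and $t_R$ is an odd function of the leaf values, nondecreasing and $1$-Lipschitz in each of them. The noise values on the leaves are independent, with variance at most $\sigma^2$ times the area of a leaf. By the Cauchy–Schwarz inequality, $v_R$ and $t_R$ are $\sigma\ell(R)$-Lipschitz functions of a standard Gaussian vector. This gives the deviation bound, and symmetry gives $\mathbb ET(0)=0$.

Let $0\le s\le s_0=8\lambda\sigma/\ell(Q)$. Then $0\le\mathbb Ev_R\le s|R|\le8\lambda\sigma\ell(R)$, so
$$\mathbb P\big(|v_R|\ge16\lambda\sigma\ell(R)\big)\le2e^{-32\lambda^2}.$$
The map $s\mapsto t_Q$ is piecewise linear. Its derivative is at least the total area of the leaves whose path to the root satisfies $|v_R|<16\lambda\sigma\ell(R)$ at all its $L+1$ nodes. The expected derivative is therefore at least
$$|Q|\big(1-2(L+1)e^{-32\lambda^2}\big)\ge\tfrac34|Q|.$$
Integrating over $[0,s_0]$ gives $\mathbb ET(s_0)\ge6$. Monotonicity and symmetry complete the proof. $\square$

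### Proof of Theorem 4.1

Take $P_0=a_{\min}r_0$, with $r_0$ from Lemma A.1, and write $\mathcal F=\mathcal F(2m,P/a_{\min})$. For each $g\in\mathcal C$, the clutter in (3.1) is carried by some $F_g\in\mathcal F$.

White noise on $\mathcal D$ has finite second moment in $H^{-2}$, because $\int(1+|\omega|^2)^{-2}d\omega<\infty$. Composition with elements of $\mathcal C$ is uniformly bounded on this space. Hence $\Xi=\sup_{g\in\mathcal C}\|Z_j^g\|_{H^{-2}}$ is at most a constant times the sum of the norms of the two white noises. By Gaussian concentration, $\mathbb P(\Xi>C\sqrt t)\le e^{-t}$ for $t\ge1$.

Let $g^0\in\mathcal C_\epsilon$ be within $\epsilon$ of $g_j^*$. Since $\mathcal U$ is bounded in $H^{-2}$, choosing $F=F_{g^0}$ gives $\Phi_j(g^0)\le C\epsilon+\epsilon\Xi$. For any $g\in\mathcal C$ and $F\in\mathcal F$, Lemma A.1 gives
$$C^{-1}|g-g_j^*|\le\|f\circ\gamma-f\|_{F\cup F_g}\le\|X_j^g\|_F+\epsilon\Xi .$$
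Take $g=\hat g_j$ and the infimum over $F$. We obtain $|\hat g_j-g_j^*|\le C\epsilon(1+\Xi)$. Replacing $t$ by $t+\log J$ and summing over $j$ concludes the proof. $\square$

### Proof of Theorem 4.2

Fix $j$ and $t\ge1$.

**Effect of the clutter.** Let $g\in\mathcal C$ and $c=c_j\circ g-c_1$. Call a square $Q$ *spoiled* if
$$d_Q:=\sup_X|T_Q(X+c)-T_Q(X)|>1 .$$
We claim that the spoiled squares of level $k$ have total area at most
$$\nu^2\eta+C(1+P)\ell_k.\tag{A.3}$$
Write $\ell=\ell_k$ and $\ell'=2^{-L}\ell$. Let $p_i$ be the perimeters of the pieces $S_i$ of $c$, and $P'=\sum p_i\le2P/a_{\min}$. We distinguish three sizes of pieces.

If $p_i>\ell$, cut $\partial S_i$ into at most $2p_i/\ell$ arcs of length at most $\ell$. Each arc meets at most four squares of level $k$. Any other square meeting $S_i$ is contained in it. So the squares meeting these large pieces have total area at most $\nu^2\eta+8P'\ell$.

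If $\ell'<p_i\le\ell$, then $S_i\cap Q_0$ is covered by at most four dyadic squares of side in $[p_i,2p_i)$. Each is a node of a square of level $k$. Over all such pieces, the sides add up to at most $8P'$.

If $p_i\le\ell'$, there are two cases. When $N=m$, cover each piece by at most four leaves; their sides add up to at most $8m\ell'\le8\ell$. When $N=M/\epsilon$, the integral of $|c|$ over these pieces is at most $2M\sum p_i^2\le2M\ell'P'\le2\epsilon\ell P'$.

Sum Lemma 3.1 over the squares of level $k$ that meet no large piece. This gives $\ell\sum d_Q\le C(1+P)$. At most $C(1+P)/\ell$ of these squares are spoiled, which proves (A.3).

**Effect of the noise.** Fix $g$, $k$, and a deterministic constant $s_Q$ for each square of level $k$. Call $Q$ *unlucky* if $T_Q(s_Q+\epsilon Z_j^g)$ differs from its mean by at least $1$. These events are independent, and each has probability at most $p=2e^{-\lambda^2/2}$. With $q=\kappa/|Q_0|$, Chernoff's bound and the choice of $\lambda$ give
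$$\mathbb P(\text{the unlucky squares have total area}>\kappa)\le(ep/q)^{q4^k}\le e^{-q\lambda^24^k/4}.\tag{A.4}$$

Take $\beta$ and $k_1$ from Lemma A.2. For a constant $C_1$ to be chosen large, let $k_0$ be the least integer $k\ge k_1$ such that
$$C_1(1+P)\ell_k\le\kappa\quad\text{and}\quad\lambda^24^k\ge C_1t.$$
Then $2^{k_0}\le C(1+P+\sqrt t/\lambda)$.

**A grid point near the truth.** Let $g^0\in\mathcal C_\epsilon$ be within $\epsilon$ of $g_j^*$. By Lemma A.2, the first term $\mu$ in (3.1) satisfies $\|\mu\|_1\le C\epsilon$. So the squares of level $k$ with $\int_Q|\mu|>\lambda\sigma\ell_k$ have total area at most $C\ell_k$.

Take $s_Q=0$. On any other square that is neither spoiled nor unlucky, Lemmas 3.1 and 3.2 give $|T_Q(X_j^{g^0})|<3$. For $k\ge k_0$, it follows from (A.3) that $B_{j,k}(g^0)\le\nu^2\eta+2\kappa$ outside the event in (A.4). If none of these events occurs, $\Psi_j(g^0)<k_0$.

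**Grid points far from the truth.** Let $g\in\mathcal C_\epsilon$ be such that $\delta=|\gamma-\mathrm{id}|\ge8\lambda\sigma/(\beta\ell_{k_0})$. Attach to $g$ the level $k\ge k_0$ for which
$$8\lambda\sigma\le\beta\delta\ell_k<16\lambda\sigma .$$
On a square satisfying (A.2), take $s_Q=\delta s$; elsewhere take $s_Q=0$. On the former squares,
$$|s_Q|\ell_k\ge8\lambda\sigma,\qquad\int_Q|f\circ\gamma-f-s_Q|\le\delta\beta\ell_k^2/16\le\lambda\sigma\ell_k .$$
If such a square is neither spoiled nor unlucky, Lemmas 3.1 and 3.2 give $|T_Q(X_j^g)|>6-1-1-1=3$. Outside the event in (A.4), therefore,
$$B_{j,k}(g)\ge(\Delta(f)-\kappa)-(\nu^2\eta+\kappa)-\kappa>\nu^2\eta+2\kappa ,$$
and so $\Psi_j(g)\ge k_0$.

**Conclusion.** The grid points attached to level $k$ lie within $C\epsilon\lambda2^k$ of $g_j^*$, so there are at most $C(\lambda2^k)^4$ of them. The total probability of all the exceptional events is at most
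$$\sum_{k\ge k_0}C(\lambda2^k)^4e^{-q\lambda^24^k/4}\le e^{-t}$$
if $C_1$ is large enough. Outside these events no far point minimizes $\Psi_j$, and hence
$$|\hat g_j-g_j^*|\le C\epsilon\lambda2^{k_0}\le C\epsilon\big((1+P)\lambda+\sqrt t\big).$$
Since $\lambda^2\le C\Lambda$, replacing $t$ by $t+\log J$ and summing over $j$ finishes the proof. $\square$

### Proof of Theorem 4.3

Let $K$ be the Lipschitz constant of $f$. Choose $\delta_0>0$ such that translations by $\delta\in(0,\delta_0]$ satisfy A1. Put $u=f-f(\cdot-\delta)$, so that $|u|\le K\delta$.

Let $\mathbb P_0$ be the law with all $g_j^*=\mathrm{id}$ and no clutter. Let $\mathbb P_1$ be a mixture of admissible laws, in each of which some image is translated by $\delta$. If $\chi^2(\mathbb P_1,\mathbb P_0)\le1$, the total variation distance is at most $1/2$. Considering the test $\max_j|\hat g_j-\mathrm{id}|\ge\delta/2$, we see that every estimator then errs by at least $\delta/2$ with probability at least $1/4$, for some admissible parameter.

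If $\mathbb P_1$ adds a random vector $v$ to the mean of $\mathbb P_0$, and $v'$ is an independent copy, then
$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E\exp(\langle v,v'\rangle/\epsilon^2).\tag{A.5}$$

**The number of images.** Translate one image, chosen uniformly from $\{2,\dots,J\}$, and add no clutter. Then $\chi^2=(e^{\|u\|_2^2/\epsilon^2}-1)/(J-1)$. This is at most $1$ for $\delta=\min\{\delta_0,\epsilon\sqrt{\log J}/(Kd)\}$. This proves the theorem when $N$ is bounded by a constant.

**The clutter.** We may now assume that $N$ is large. We may also assume that it is finite, because the classes increase with $m$, and that $P>0$. Put
$$n=\lfloor\tfrac12\log_2N\rfloor,\qquad\tau=\tfrac14\log n,\qquad\rho=\frac{P_*}{400d},\qquad\delta=\min\Big\{\delta_0,\frac{\rho\epsilon\sqrt\tau}{Kd}\Big\}.$$
Then $\rho\le Cn^{1/4}$, and $\tau$ is of order $\Lambda$.

In this proof, $Q$ ranges over the dyadic subsquares of $\mathcal D$ of side $d2^{-k}$, where $k=k(Q)\in\{1,\dots,n\}$. Let $B_Q$ be independent Bernoulli variables with means $p_Q=\rho2^{-k}/n$. Translate the second image by $\delta$ and add to it the clutter
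$$c=\sum_QB_Qv_Q,\qquad v_Q=\rho^{-1}2^{k}u\mathbf 1_Q .$$
Since $\mathbb Ec=u$, the mean of that image is $f+\sum_Q(B_Q-p_Q)v_Q$.

We always have $|c|\le2^{n+1}K\delta/\rho\le2\epsilon\sqrt{N\tau}/d\le N\epsilon\le M$. The selected squares have:

- expected total perimeter $4d\rho=P_*/100$;
- expected total area at most $d^2\rho/n=o(1)$;
- expected number at most $2^{n+1}\rho/n=o(N)$.

By Markov's inequality, $c$ satisfies A3 with probability at least $0.99-o(1)$ as $N\to\infty$.

Let $G_{QQ'}=\langle v_Q,v_{Q'}\rangle/\epsilon^2$. It vanishes unless one square contains the other, in which case
$$0\le G_{QQ'}\le\tau2^{-|k-k'|}.$$
Put $\varphi(x)=e^x-1-x$ and
$$y_Q=\sum_{Q'}G_{QQ'}(B_{Q'}-p_{Q'}),\qquad S=\sum_Qp_Q\varphi(y_Q).$$
We use two elementary bounds: $\mathbb Ee^{x(B_Q-p_Q)}\le e^{p_Q\varphi(x)}$ for real $x$, and $\varphi(s\tau)\le s^2e^\tau$ for $0\le s\le1$. A square $Q$ has $4^{k'-k}$ descendants at each level $k'\ge k$, and one ancestor at each level $k'<k$. Therefore
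$$\sum_{Q'}p_{Q'}\varphi(G_{QQ'})\le e^\tau p_Q\Big(\sum_{k'\ge k}2^{k-k'}+\sum_{k'<k}2^{k'-k}\Big)\le3e^\tau p_Q .$$
The right side is at most $Cn^{-1/2}\le1$. Since $\mathbb Ey_Q=0$, we get
$$\mathbb E\varphi(y_Q)=\mathbb Ee^{y_Q}-1\le6e^\tau p_Q .$$
Consequently,
$$\mathbb ES\le6e^\tau\sum_Qp_Q^2=6e^\tau\rho^2/n\le Cn^{-1/4}.$$

Let $\mathcal E$ be the event that $c$ satisfies A3 and $S\le0.01$. For large $N$ it has probability at least $0.98$. Define $\mathbb P_1$ by conditioning $B$ on $\mathcal E$. In (A.5), drop the restriction on the independent copy $B'$ and integrate over $B'$. This gives
$$1+\chi^2\le\frac{\mathbb E\big[\mathbf 1_{\mathcal E}(B)\exp\sum_Q(B'_Q-p_Q)y_Q\big]}{0.98^2}\le\frac{\mathbb E[\mathbf 1_{\mathcal E}e^S]}{0.98^2}\le\frac{e^{0.01}}{0.98^2}<2 .$$
We obtain the lower bound $C^{-1}\min\{1,\epsilon P_*\sqrt\Lambda\}$. The larger of the two lower bounds proves the theorem. $\square$

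### Proof of Theorem 4.4

Fix $j$. Either first step gives $\hat g_j-g_j^*=O_{\mathbb P}(\epsilon^{3/4})$. For each $i$, the map $g\mapsto h_i\circ g^{-1}$ is smooth with values in $H^2$. Hence $g\mapsto X_j^g(h_i)$ is smooth, and its first two derivatives are $O_{\mathbb P}(1)$ uniformly on compact sets. In particular,
$$X_j^{\hat g_j}(h_i)=\int h_i\,(c_j\circ g_j^*-c_1)+O_{\mathbb P}(\epsilon^{3/4}).$$
For each fixed $n$, with probability tending to one, $\Pi_{j,n}$ therefore equals the deterministic projection $\Pi_n$ onto the span of the $h_i$, $i\le n$, for which this integral vanishes. These include all the $h_i$, $i\le n$, supported in $U_j$.

Use the coordinates $g=g_j^*\circ(\mathrm{id}+\xi)=g_j^*+w_j^*\xi$. The formula for $\tilde g_j$ is unaffected by this affine change of variables. In these coordinates, $A=A_n+O_{\mathbb P}(\epsilon^{3/4})$, where
$$A_n\xi=\Pi_n\big[\xi\cdot D(f+c_j\circ g_j^*)\big].$$

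For $\xi\ne0$, the distribution $\xi\cdot Df$ does not vanish on $U_j$. Under the hypotheses of Theorem 4.1, this follows from Lemma A.1. Under those of Theorem 4.2, it follows from $|\mathbb R^2\setminus U_j|\le\nu^2\eta<\Delta(f)$. By mollification, a distribution annihilating all the $h_i$ supported in $U_j$ vanishes on $U_j$. Since $V$ has finite dimension, $A_n$ is injective for large $n$.

With probability tending to one, the procedure thus selects the least $n\ge n_0$ for which $A_n$ is injective, and $\Theta(g_j^*)=\epsilon\Pi_nZ_j^{g_j^*}$. Expanding $\Theta(g_j^*)$ around $\hat g_j$ leaves a remainder $O_{\mathbb P}(\epsilon^{3/2})$. Hence
$$\frac{\tilde g_j-g_j^*}{\epsilon w_j^*}=-(A_n^TA_n)^{-1}A_n^T\Pi_nZ_j^{g_j^*}+o_{\mathbb P}(1).$$
The leading terms are linear in $W_1,\dots,W_J$, so they are jointly Gaussian. Moreover,
$$\Sigma_j\preceq\big(1+(a_j^*)^{-2}\big)(A_n^TA_n)^{-1}.$$

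Finally, let $f\in H^1$. Then $\|A_n\xi\|_2$ is at least the norm of the projection of $\xi\cdot\nabla f$ onto the span of the $h_i$, $i\le n$, supported in $U_j$. These spans increase to a dense subspace of $L^2(U_j)$. Thus $A_n^TA_n\succeq I_j-o(1)$ as $n\to\infty$. Since $I_j$ is positive definite, the covariance bound follows. $\square$

## References

[1] AGUERREBERE, C., DELBRACIO, M., BARTESAGHI, A. & SAPIRO, G. (2016). Fundamental limits in multi-image alignment. *IEEE Trans. Signal Process.*, **64**, 5707–5722.

[2] AMBROSIO, L., FUSCO, N. & PALLARA, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

[3] ARIAS-CASTRO, E. & ZHENG, L. (2020). Template matching and change point detection by M-estimation. arXiv:2009.04072.

[4] BIGOT, J. & CHARLIER, B. (2011). On the consistency of Fréchet means in deformable models for curve and image analysis. *Electron. J. Stat.*, **5**, 1054–1089.

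[5] BIGOT, J., GAMBOA, F. & VIMOND, M. (2009). Estimation of translation, rotation, and scaling between noisy images using the Fourier–Mellin transform. *SIAM J. Imaging Sci.*, **2**, 614–645.

[6] BIGOT, J., LOUBES, J.-M. & VIMOND, M. (2012). Semiparametric estimation of shifts on compact Lie groups for image registration. *Probab. Theory Related Fields*, **152**, 425–473.

[7] BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities.* Oxford University Press.

[8] GAMBOA, F., LOUBES, J.-M. & MAZA, E. (2007). Semi-parametric estimation of shifts. *Electron. J. Stat.*, **1**, 616–640.

[9] HUBER, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

[10] INGSTER, Yu.I. & SUSLINA, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[11] KORMAN, S., MILAM, M. & SOATTO, S. (2018). OATM: Occlusion aware template matching by consensus set maximization. arXiv:1804.02638.

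[12] KOTEKAL, S. & GAO, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

[13] PENG, Y., GANESH, A., WRIGHT, J., XU, W. & MA, Y. (2012). RASL: Robust alignment by sparse and low-rank decomposition for linearly correlated images. *IEEE Trans. Pattern Anal. Mach. Intell.*, **34**, 2233–2246.

[14] ROUSSEEUW, P.J. & BASSETT, G.W. (1990). The remedian: a robust averaging method for large data sets. *J. Amer. Statist. Assoc.*, **85**, 97–104.

[15] SPOKOINY, V.G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, **24**, 2477–2498.

[16] VAN DER VAART, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

[17] VIMOND, M. (2010). Efficient estimation for a subclass of shape invariant models. *Ann. Statist.*, **38**, 1885–1912.
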